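# On the existence of local minimizers of mixed integer bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a mixed integer bilevel programming problem (MIBLPP) has a local minimizer at all. A feasible bounded linear MIBLPP without upper-level joint constraints has one if there is a single upper-level variable or no lower-level continuous variable. It may have none with two upper-level variables, one lower-level continuous variable and one lower-level binary variable. For bounded linear problems with a continuous upper level and a mixed binary lower level, we show that deciding existence is $\Sigma_3^p$-complete, even with two upper-level variables. We also determine the complexity when any of the three dimensions are fixed at sufficiently large constants. For these problems, a $\Sigma_2^p$ oracle suffices to find a global minimizer in polynomial time whenever one exists. Unless the polynomial hierarchy collapses, it does not suffice to find a local minimizer whenever one exists.

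**Keywords:** Mixed integer bilevel program; Local minimizer; Existence of solutions; Polynomial hierarchy

## 1. Introduction

We study the mixed integer bilevel programming problem (MIBLPP)

$$\min_{x,y,z}\ F(x,y,z)\quad\text{s.t.}\quad x\in X(y,z),\quad (y,z)\in S(x), \tag{1}$$

where $x\in\Re^{n_1}$ and $S(x)$ is the solution set of the lower-level problem

$$\min_{y,z}\ f(x,y,z)\quad\text{s.t.}\quad (y,z)\in\Xi(x):=\{(y,z)\in\Re^{n_2}\times Z:\ g(x,y,z)\le0,\ h(x,y,z)=0\}. \tag{2}$$

Here $Z\subset\Re^{n_3}$ is a finite set of integer vectors. We say that there are no joint constraints if $X(y,z)$ is a fixed set $X$. Fixing $z$ in (2) leaves a continuous problem $P_z(x)$, which we call a slice.

Li and Guo [8] reformulated the MIBLPP as a mixed integer program with complementarity constraints, under the hypothesis that the slices are convex, solvable and suitably regular. They related both the global and the local minimizers of the two problems, extending the work of Dempe and Dutta [3]. They assume that a minimizer exists, and they turn to local minimizers because global ones are hard to find.

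It is well known that the feasible set of (1) need not be closed, so that a global minimizer may fail to exist even for bounded linear data [2,7,9,17]. For linear problems of fixed dimension with a pure integer lower level, Köppe et al. [7] decide in polynomial time whether the infimum is attained. Fanghänel and Dempe [4] give local optimality conditions for problems with a discrete lower level. The place of global bilevel and multilevel optimization in the polynomial hierarchy is studied in [6,14].

As for local minimizers, it is NP-hard to recognize one [16] and to find one [10] in continuous linear bilevel programming. Ahmadi and Zhang [1] showed that it is NP-hard to decide whether a quadratic function has a local minimizer on an unbounded polyhedron. These results do not separate local from global optimization, which is NP-hard as well.

We ask whether a local minimizer is still available when a global one is not, and how hard it is to tell. We are not aware of earlier work on this question for the MIBLPP. We obtain three answers.

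First, under compactness and continuity assumptions and without joint constraints, we give three conditions that guarantee a local minimizer although the feasible set need not be closed (Theorem 1). Small linear examples show that local minimizers can otherwise be absent.

Second, we consider bounded linear problems with continuous $x$ and binary $z$, in which a slice may be infeasible for some $x$. Deciding whether a local minimizer exists has the following complexity (Theorem 2). The fixed dimensions are taken to be constants with $n_1\ge2$, $n_2\ge3$ and $n_3\ge1$.

**Table 1.** Complexity of deciding whether a local minimizer exists.

| Fixed dimensions | Complexity |
|---|---|
| none; $n_1$ only; $n_2$ only | $\Sigma_3^p$-complete |
| $n_3$ only; $n_1$ and $n_3$; $n_1$ and $n_2$ | $\Sigma_2^p$-complete |
| $n_2$ and $n_3$; all three | polynomial time |

Third, for this class, finding a local minimizer whenever one exists is strictly harder than finding a global minimizer whenever one exists, unless the polynomial hierarchy collapses (Corollary 2).

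Section 2 collects the tools that we need. Section 3 contains the examples and the main results, and Section 4 gives concluding remarks.

*Notation:* For $u\in\{0,1\}^k$ we write $[u]:=\sum_i2^{i-1}u_i$. The closure of a set $K$ is $\operatorname{cl}K$. The size of a rational object is its binary encoding length.

## 2. Preliminaries and preliminary results

Since (1) is a problem in the variables $(x,y,z)$, we use the following notion.

**Definition 1.** A feasible point of (1) is a *local minimizer* if it minimizes $F$ over the feasible points in some neighborhood of it in $\Re^{n_1+n_2+n_3}$.

Suppose that there are no joint constraints. Let $D_z$ be the set of $x\in X$ for which $P_z(x)$ is feasible. Let $V_z(x)$ be the optimal value of $P_z(x)$ on $D_z$, and $+\infty$ elsewhere. Put

$$V:=\min_{z\in Z}V_z,\qquad R_z:=\{x\in D_z:\ V_z(x)=V(x)\}.$$

We call $R_z$ the region of $z$; compare the regions of stability in [4].

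**Definition 2.** A *bounded linear MIBLPP* is a problem (1) with continuous $x$, $Z=\{0,1\}^{n_3}$, linear $F$, linear upper-level constraints, and the lower-level problem

$$\min_{y,z}\{d^Ty+e^Tz:\ Ax+By+Cz\le b,\ z\in Z\}.$$

All data are rational. The upper-level constraints include finite bounds on $x$, and the lower-level constraints include finite bounds on $y$.

We use three standard facts.

* **(F1)** For formulas $\varphi$ in conjunctive normal form, deciding $\exists u\,\forall v\,\exists w\ \varphi(u,v,w)$ is $\Sigma_3^p$-complete, and deciding $\exists u\,\forall v\ \neg\varphi(u,v)$ is $\Sigma_2^p$-complete [12,18].
* **(F2)** A solvable finite system of weak and strict rational linear inequalities has a solution whose size is polynomial in the dimension and in the largest size of a single inequality. The same bound holds for the vertices of a polytope [11, Chapter 10].
* **(F3)** When all variables are bounded, linear inequalities of polynomial size can impose a linear constraint conditionally on the values of some binary variables. They can also define a new continuous variable as the product of a binary and a continuous one [5]. No new binary variable is needed.

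We next describe the feasible set of a bounded linear MIBLPP. Fix $z$ and write $\omega=(x,y)$. Let $\Pi_z$ be the polytope of those $\omega$ for which $(\omega,z)$ satisfies the linear constraints of both levels. Let $M_z\subseteq\Pi_z$ consist of those $\omega$ for which $(\omega,z)$ is feasible for (1).

Let $\mathcal E$ contain one generator $\rho=(\lambda,\mu)$ of each extreme ray of the cone

$$\{(\lambda,\mu)\ge0:\ B^T\lambda+\mu d=0\}.$$

A generator has at most $n_2+1$ nonzero entries, and by Cramer's rule we may take it of polynomial size. For fixed $n_2$, the set $\mathcal E$ can therefore be listed in polynomial time. For $\rho\in\mathcal E$ and $z'\in Z$, define

$$\ell_{\rho,z'}(\omega):=\lambda^T(Ax+Cz'-b)+\mu\,(e^Tz'-e^Tz-d^Ty).$$

**Proposition 1.** *A point $\omega\in\Pi_z$ belongs to $M_z$ if and only if for every $z'\in Z$ there is $\rho=(\lambda,\mu)\in\mathcal E$ such that*

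$$\ell_{\rho,z'}(\omega)>0,\qquad\text{or}\qquad \ell_{\rho,z'}(\omega)=0\ \text{ and }\ \mu>0. \tag{3}$$

**Proof.** Membership means that for every $z'$ the system

$$By'\le b-Ax-Cz',\qquad d^Ty'<d^Ty+e^Tz-e^Tz'$$

has no solution $y'$. By Motzkin's transposition theorem, this holds exactly when some element of the cone satisfies (3). If a nonnegative combination of generators satisfies (3), then so does one of the generators. □

Finally, we record that a linear program with rapidly decreasing weights can evaluate a piecewise linear circuit. Weightings of this kind are familiar from hardness proofs in multilevel programming; see, e.g., [6,13].

**Proposition 2.** *Let $\eta_i^*(x):=\max\{0,L_i(x,\eta_1^*(x),\dots,\eta_{i-1}^*(x))\}$ for $i=1,\dots,N$. Assume that each $L_i$ is affine and that its coefficients of $\eta$ are at most $\Lambda\ge1$ in absolute value. Then $\eta^*(x)$ is the unique solution of*

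$$\min_\eta\ \sum_{i=1}^N(2\Lambda+1)^{N-i}\eta_i\quad\text{s.t.}\quad \eta_i\ge0,\quad \eta_i\ge L_i(x,\eta_1,\dots,\eta_{i-1})\quad(i=1,\dots,N).$$

**Proof.** Clearly $\eta^*(x)$ is feasible. Let $\eta$ be feasible, and put $\Delta:=\eta-\eta^*(x)$ and $\gamma_i:=(2\Lambda+1)^{N-i}$. The constraints give $\Delta_i\ge-\Lambda\sum_{j<i}|\Delta_j|$, whence $\Delta_i\ge|\Delta_i|-2\Lambda\sum_{j<i}|\Delta_j|$. Therefore

$$\sum_i\gamma_i\Delta_i\ \ge\ \sum_j|\Delta_j|\Big(\gamma_j-2\Lambda\sum_{i>j}\gamma_i\Big)=\sum_j|\Delta_j|.\qquad\square$$

## 3. Existence of local minimizers

### 3.1. Examples and sufficient conditions

This subsection concerns problems that satisfy the following assumption.

**Assumption 1.** There are no joint constraints, $X$ is compact, and $F,f,g,h$ are continuous. The set $\{(x,y,z):x\in X,\ (y,z)\in\Xi(x)\}$ is nonempty and bounded. The restriction of each $V_z$ to $D_z$ is continuous.

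Every feasible bounded linear MIBLPP without joint constraints satisfies Assumption 1, because its functions $V_z$ are polyhedral and convex. Two examples show that the assumption alone does not yield a local minimizer. In both, $z\in\{0,1\}$ and $\sigma:=2z-1$, and the constraints are made linear by (F3).

**Example 1.** Let $X=[-2,2]^2$ and $F=-y_1-2y_2$, with the lower-level problem

$$\min_{y,z}\ y_1+y_2\quad\text{s.t.}\quad y=\sigma x,\quad y_1\le1.$$

At least one sign is feasible for every $x$. A feasible sign is optimal if the opposite sign is infeasible or no better. Hence $R_1=R$ and $R_0=-R$, where

$$R:=\{x\in X:\ x_1<-1\}\ \cup\ \{x\in X:\ x_1\le1,\ x_1+x_2\le0\}. \tag{4}$$

For either value of $z$, the upper level thus maximizes $y_1+2y_2$ over $y\in R$. If $y_1<-1$, a short step in the direction $(1,0)$ stays in $R$ and improves the objective. If $y_1\ge-1$, then $y_2\le1$, and the direction $(-1,1)$ does the same. So there is no local minimizer.

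**Example 2.** One lower-level continuous variable is enough. Let $X=[-1,1]\times[0,2]$ and $F=-y$, with the lower-level problem

$$\min_{y,z}\ y\quad\text{s.t.}\quad y=x_2+4\sigma x_1,\quad x_2\le1+\sigma x_1,\quad x_2\le3-3\sigma x_1.$$

By symmetry it suffices to consider $z=1$. The set $D_1$ is the triangle with vertices $(-1,0)$, $(1,0)$ and $(\frac12,\frac32)$, and $R_1=D_1\setminus\{x\in D_0:x_1>0\}$. The upper level maximizes $x_2+4x_1$. The only local maximizer of this function on $D_1$ is $(1,0)$, which is not in $R_1$.

The sets $R_1$ and $D_1$ coincide near every point of $R_1$ other than the points $(0,x_2)$ with $0\le x_2\le1$. Such a point is improved within $R_1$ along $(0,1)$ if $x_2<1$, and along $(1,1)$ if $x_2=1$. So there is no local minimizer.

**Remark 1.** With nonlinear data, this can also happen when all slices are convex and solvable and satisfy the generalized Slater condition of [8]. That condition asks for a feasible point at which all inequalities are strict. Take $X=[-2,2]^2$, $Z=\{-1,1\}$, $F=-z(x_1+2x_2)$, and the lower-level problem

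$$\min_{y,z}\ z(x_1+x_2)-9y\quad\text{s.t.}\quad-1\le y\le1,\quad y\max\{0,zx_1-1\}^2=0.$$

The condition holds at $y=0$. The feasible points of (1) are those with $y=1$ and $zx\in R$, so the argument of Example 1 applies.

In these examples, each of the two slices removes a part of the boundary of the other's region. The next theorem gives conditions under which some region keeps a compact, relatively open part.

**Theorem 1.** *Under Assumption 1, the MIBLPP has a local minimizer in each of the following cases:*

*(i) the sets $D_z$ are totally ordered by inclusion;*

*(ii) $f$ depends on $z$ only;*

*(iii) $n_1=1$ and each $D_z$ has finitely many connected components.*

**Proof.** Each $D_z$ is compact. It suffices to find $z$ and a nonempty compact set $K\subseteq R_z$ that is open in $R_z$. Indeed, for this $z$ the set

$$\{(x,y,z):\ x\in K,\ (y,z)\in\Xi(x),\ f(x,y,z)\le V_z(x)\}$$

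is then nonempty, compact and open in the feasible set of (1). A minimizer of $F$ over it is a local minimizer.

(i) Among the $z$ with $R_z\ne\emptyset$, choose one with the smallest $D_z$. The function $V$ is the minimum of those $V_{z'}$ with $R_{z'}\neq\emptyset$, and all of them are finite and continuous on $D_z$. Thus $K:=R_z$ is compact.

(ii) Choose $z$ minimizing $f$ subject to $D_z\ne\emptyset$. Then $K:=R_z=D_z$ is compact.

(iii) Let $D:=\bigcup_zD_z$. Each one-sided limit of $V_z$ at a point $x$ exists and equals $V_z(x)$ or $+\infty$. Hence the one-sided limits $V(x\pm)$ exist and are at least $V(x)$. They equal $V(x)$ for all but finitely many $x$.

Let $x^+$ be the smallest $x\in D$ with $V(x+)>V(x)$. Let $x^-$ be the largest $x\in D$ with $x\le x^+$ and $V(x-)>V(x)$. These points exist because $\max D$ and $\min D$ respectively qualify. The right end of every component of $D$ is at least $x^+$, so $I:=[x^-,x^+]\subseteq D$. By the choice of $x^\pm$, the restriction of $V$ to $I$ is continuous.

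Choose $z$ with $K:=R_z\cap I\ne\emptyset$. The set $K=\{x\in D_z\cap I:V_z(x)=V(x)\}$ is compact. If $x^+\in K$ were a limit from the right of points of $R_z$, then $V(x^++)=V_z(x^+)=V(x^+)$, a contradiction. The same argument applies on the left of $x^-$. Hence $K$ is open in $R_z$. □

**Corollary 1.** *A feasible bounded linear MIBLPP without joint constraints has a local minimizer if $n_1=1$, if $n_2=0$, if $n_3=0$, or if $x$ occurs in only one lower-level inequality.*

**Proof.** The first three cases follow from (iii), (ii) and (i), respectively. In the last case, each nonempty $D_z$ is the intersection of $X$ with a sublevel set of one and the same linear form, so (i) applies. □

Example 2 has $(n_1,n_2,n_3)=(2,1,1)$, so none of the three dimension bounds can be relaxed.

### 3.2. The complexity of existence

Let LOCMIN be the problem of deciding whether a given bounded linear MIBLPP has a local minimizer.

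**Theorem 2.** *Fix any subset of the dimensions at constants satisfying $n_1\ge2$, $n_2\ge3$ and $n_3\ge1$, and let the other dimensions be part of the input. Then LOCMIN has the complexity shown in Table 1. The upper bounds allow joint constraints. The hardness results hold even if there are no joint constraints, $X$ is a box, and $S(x)\neq\emptyset$ for all $x\in X$.*

Any dimension can be increased by adding variables that are fixed at zero. The theorem therefore follows from Lemmas 1–4. All instances constructed in Lemmas 3 and 4 have the three properties listed in the theorem.

**Lemma 1.** *Recognizing a rational local minimizer is in $\Pi_2^p$, and it is in coNP if $n_3$ is fixed. LOCMIN is in $\Sigma_3^p$. It is in $\Sigma_2^p$ if $n_3$ is fixed, or if $n_1$ and $n_2$ are fixed.*

**Proof.** Fix $z$, and let $c$ be the gradient of $F$ with respect to $\omega$. Let $\mathcal L$ consist of all $\ell_{\rho,z'}$ and the affine functions defining $\Pi_z$. Each member of $\mathcal L$ has polynomial size. By Proposition 1, membership in $M_z$ depends only on the signs of these functions.

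Call $\delta$ a descent direction at $\omega\in M_z$ if $c^T\delta<0$ and $\omega+\varepsilon\delta\in M_z$ for all small $\varepsilon>0$. A point with a descent direction is not a local minimizer. Conversely, suppose that $\omega$ is not a local minimizer. Take a better point $\omega'\in M_z$ so close to $\omega$ that all nonzero signs at $\omega$ persist at $\omega'$. All points of the segment $(\omega,\omega']$ then have the same signs, so $\omega'-\omega$ is a descent direction.

Whether $\delta$ is a descent direction at $\omega$ depends only on the signs of $c^T\delta$, $\ell(\omega)$ and $\nabla\ell^T\delta$ for $\ell\in\mathcal L$. By (F2), we may therefore restrict both local minimizers and descent directions to polynomial size.

Given rational $\omega$ and $\delta$, the size bounds let us compute in polynomial time an $\varepsilon>0$ such that no $\ell\in\mathcal L$ with $\ell(\omega)\ne0$ vanishes on $[\omega,\omega+\varepsilon\delta]$. Thus $(\omega,z)$ is a local minimizer if and only if

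$$\omega\in M_z\quad\text{and}\quad\forall\delta\ \big(c^T\delta\ge0\ \text{ or }\ \omega+\varepsilon\delta\notin M_z\big), \tag{5}$$

where $\delta$ ranges over vectors of polynomial size.

Non-membership in $M_z$ is in NP: check the linear constraints, guess a better $z'$, and solve its slice. It is in P if $n_3$ is fixed. So (5) is a $\Pi_2^p$ predicate, and a coNP predicate if $n_3$ is fixed. Guessing $(\omega,z)$ places LOCMIN in $\Sigma_3^p$ and $\Sigma_2^p$, respectively.

Now let $n_1$ and $n_2$ be fixed. The gradient of $\ell_{\rho,z'}$ does not depend on $z'$, so there are polynomially many gradients. Together with $c$, they define a hyperplane arrangement in fixed dimension. We can list one $\delta$ from each face of this arrangement in polynomial time. Then (5) is decided by polynomially many NP queries, and LOCMIN is in $\Sigma_2^p$. □

**Lemma 2.** *If $n_2$ and $n_3$ are fixed, then LOCMIN can be solved in polynomial time.*

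**Proof.** Treat each $z$ separately. For every $z'\in Z$, choose a generator $\rho(z')\in\mathcal E$ and one of the following two conditions:

(a) $\ell_{\rho(z'),z'}(\omega)>0$;

(b) $\ell_{\rho(z'),z'}(\omega)=0$, and $\ell_{\rho,z'}(\omega)\le0$ for all $\rho\in\mathcal E$.

Condition (b) may be chosen only if the component $\mu$ of $\rho(z')$ is positive. Let $K$ be the convex set of $\omega\in\Pi_z$ that satisfy the chosen conditions. There are at most $(2|\mathcal E|)^{|Z|}$ such sets, and by Proposition 1 their union is $M_z$.

The closure of a nonempty $K$ is obtained by relaxing its strict inequalities. A point of $M_z$ is a local minimizer if and only if it minimizes $F$ over every $\operatorname{cl}K$ that contains it. This can be tested in polynomial time by linear programming.

For each nonempty $K$, compute a point $\omega^\circ$ in the relative interior of the face $\Phi$ of $\operatorname{cl}K$ on which $F$ is minimal, and test $\omega^\circ$. It remains to show that if $K$ contains a local minimizer $\bar\omega$, then $\omega^\circ$ is one too.

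By convexity, $\bar\omega\in\Phi$. The functions in (a) are nonnegative on $\Phi$ and positive at $\bar\omega$. They are therefore positive at $\omega^\circ$, and so $\omega^\circ\in K$. Suppose that $\omega^\circ$ is not a local minimizer. Take a better point $\omega'\in M_z$ at which all nonzero signs at $\omega^\circ$ persist.

We claim that $(\bar\omega,\omega']\subseteq M_z$. The segment lies in $\Pi_z$, so we check (3) for each $z'$. If (a) was chosen, the chosen function is positive at both ends. If (b) was chosen, take $\rho$ satisfying (3) at $\omega'$. Then $\ell_{\rho,z'}(\omega^\circ)$ cannot be negative, so it is zero. Since $\ell_{\rho,z'}\le0$ on $\Phi$, the function vanishes on all of $\Phi$, in particular at $\bar\omega$. Hence $\rho$ satisfies (3) on the whole segment $(\bar\omega,\omega']$.

This proves the claim. As $F$ has the same value at $\bar\omega$ and $\omega^\circ$, it strictly decreases along the segment. This contradicts the local optimality of $\bar\omega$. □

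The first reduction adds slices to Example 1. They are arranged so that only certain prescribed points can become local minimizers.

**Lemma 3.** *LOCMIN is $\Sigma_3^p$-hard for $n_1=2$, and also for $n_2=3$. It is $\Sigma_2^p$-hard for $n_1=n_2=2$.*

**Proof.** *The case $n_1=2$.* Let $\varphi(u,v,w)$ be in conjunctive normal form, with $u\in\{0,1\}^k$ and $v\in\{0,1\}^m$. On $X=[-2,2]^2$, put

$$t:=x_1+2,\qquad a_u:=\tfrac32+2^{-k-1}[u],\qquad\theta:=2^{k+m+2}(x_2-a_u),$$

and define

$$T_u:=\{x:\ 0\le t\le1,\ 0\le\theta\le2^mt\},\qquad T_{u,v}:=\{x:\ 0\le t\le1,\ [v]t\le\theta\le([v]+1)t\}.$$

These sets have two properties.

* **(T1)** The $T_u$ are disjoint compact subsets of $\{x\in X:t\le1,\ x_2\ge\frac32\}$. Each is a union of segments, which we call rays, from an apex $p_u$ with $t=0$ to points with $t=1$. The function $x_1+2x_2$ strictly increases along each ray.
* **(T2)** The sectors $T_{u,v}$ are unions of rays and cover $T_u$. Each sector contains a ray that meets the other sectors only at $p_u$.

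Start from Example 1 and call its binary variable $z_0$. Add lower-level binary variables $\alpha,\beta,u,v,w$ and the lower-level constraints

$$\beta\le\alpha\le z_0,\qquad \alpha=1\Rightarrow x\in T_u,\qquad\beta=1\Rightarrow\big(x\in T_{u,v}\text{ and }\varphi(u,v,w)\big).$$

Use the objectives

$$f=y_1+y_2-\tfrac14\alpha-\tfrac14\beta t,\qquad F=-y_1-2y_2-\alpha+\beta.$$

By (F3), this is a bounded linear MIBLPP of polynomial size. The only new continuous variables are the products $\beta t$ and $v_jt$. For each value $z$ of the binary vector, the continuous lower-level variables are affine functions of $x$. We may therefore look for local minimizers of $F$ as a function of $x$ on each region $R_z$.

Call $T_{u,v}$ *active* if $\varphi(u,v,w)$ holds for some $w$. Let $x\in T_u$. If $t<1$, the choice $z_0=0$ is infeasible. If $t=1$, it has the value $1-x_2\le-\frac12$, whereas every choice with $z_0=1$ has a value of at least $x_2-\frac32\ge0$. The nonempty regions are therefore of four kinds.

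1. If $z_0=0$, the region is $-R$. It contains no local minimizer, by Example 1.
2. If $z_0=1$ and $\alpha=0$, the region is $R\setminus\bigcup_uT_u$. This set is open in $R$, so it contains no local minimizer either.
3. If $\beta=1$, the region is $\{x\in T_{u,v}:t<1\}$ for an active sector $T_{u,v}$. Every point is improved by moving outward along a ray.
4. If $\alpha=1$ and $\beta=0$, the region consists of $p_u$ and of the points of $T_u$ with $0<t<1$ that lie in no active sector.

In a region of the fourth kind, every point other than $p_u$ is improved along its ray. If some $T_{u,v}$ is not active, then $p_u$ is improved along the ray given by (T2). If all sectors of $T_u$ are active, the region is $\{p_u\}$, which gives a local minimizer. Hence a local minimizer exists if and only if $\exists u\,\forall v\,\exists w\ \varphi(u,v,w)$, and (F1) applies.

*The case $n_2=3$.* Add upper-level variables $\xi\in[-1,1]^m$, and use instead

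$$T_u:=\{(x,\xi):\ x_2=a_u,\ \|\xi\|_\infty\le t\le1\},\qquad T_{u,v}:=\{(x,\xi)\in T_u:\ (2v_j-1)\xi_j\ge0\ \text{for all }j\}.$$

Properties (T1) and (T2) still hold. The argument is unchanged, with $\pm R$ replaced by $(\pm R)\times[-1,1]^m$. The continuous lower-level variables are now $y_1$, $y_2$ and $\beta t$.

*The case $n_1=n_2=2$.* Given $\varphi(u,v)$, add to Example 1 the binary variables $\alpha,\beta,u,v$ and the constraints

$$\beta\le\alpha\le z_0,\qquad\alpha=1\Rightarrow(x_2=a_u,\ t\le\beta),\qquad\beta=1\Rightarrow\varphi(u,v).$$

Let $f=y_1+y_2-\frac14\alpha-\frac14\beta$, and keep $F$. The regions with $\alpha=0$ are $-R$ and a relatively open subset of $R$. The nonempty regions with $\beta=1$ are the segments $\{x_2=a_u,\ 0\le t<1\}$. None of these contains a local minimizer.

A region with $\alpha=1$ and $\beta=0$ is the single point $(-2,a_u)$ if $\varphi(u,\cdot)$ is unsatisfiable, and is empty otherwise. So a local minimizer exists if and only if $\exists u\,\forall v\ \neg\varphi(u,v)$. □

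**Remark 2.** The $\Sigma_3^p$-hardness also holds if local optimality refers to the function $x\mapsto\min\{F(x,y,z):(y,z)\in S(x)\}$. In the first reduction, a local minimizer of this function yields one in the sense of Definition 1. Conversely, suppose that all sectors of $T_u$ are active. Then every optimal response at $x\ne p_u$ near $p_u$ has $\alpha=\beta$. The term $-\alpha+\beta$ in $F$ thus makes $p_u$ a strict local minimizer of the function.

With a single binary variable, the sectors must be produced by the objective instead. We read truth values off the two upper-level variables by iterating a tent map, a standard device for piecewise linear circuits [15]. Encoding an assignment in one upper-level variable is also the idea behind [13].

**Lemma 4.** *LOCMIN is $\Sigma_2^p$-hard for $n_1=2$ and $n_3=1$.*

**Proof.** Let $\varphi(u,v)$ be in conjunctive normal form, with $u\in\{0,1\}^k$, $v\in\{0,1\}^m$ and $k,m\ge1$. We construct a function $H$ that has a local maximizer on the set $R$ of (4) if and only if $\exists u\,\forall v\ \neg\varphi(u,v)$.

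*Step 1: The function.* Put $\tau:=(x_1+2)/2$ and

$$r_1:=2x_2-3,\qquad r_{i+1}:=1-2|r_i|\quad(i\le k),\qquad s:=r_{k+1},$$

$$s_1:=s,\qquad s_{j+1}:=\tau-2|s_j|\quad(j\le m).$$

Give the literal $u_i$ the value $2^{k+1}r_i$ and the literal $v_j$ the value $s_j$. Negated literals receive the opposite values. Let $\Gamma$ be the minimum, over the clauses, of the largest value of a literal in the clause. Define

$$G:=\max\{0,\min\{\Gamma,\tau-|s|\}\},\qquad H:=2^{m+2}G-|s|-\tau.$$

*Step 2: Homogeneity.* The sets

$$J_u:=\{x_2\in[-2,2]:\ (2u_i-1)r_i\ge0\text{ for all }i\le k\}$$

are intervals that cover $[-2,2]$. On $J_u$, the function $s$ is affine with nonzero slope. Since $|r_i|=(1-r_{i+1})/2$, backward induction gives

$$|s|\le\tfrac12\quad\Longrightarrow\quad2^{-k-1}\le|r_i|\le1-2^{-k-1}\quad(i\le k). \tag{6}$$

Solving backward from $s=0$, with the signs prescribed by $u$, gives a zero $\hat a_u\in(1,2)$ of $s$ in the interior of $J_u$.

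Let $R^u:=\{x\in R:x_2\in J_u\}$ and $\hat p_u:=(-2,\hat a_u)$. Then $(s,\tau)$ are affine coordinates on $R^u$ with origin $\hat p_u$. Both convex sets in (4) contain $\hat p_u$, so $R^u$ is star-shaped about $\hat p_u$.

If $x\in R$ and $\tau\ge\frac12$, then $x_2\le-x_1$, and so $r_1\le1-4\tau\le-1$. It follows that $s\le r_1$ and $|s|>\tau$. Consequently, every $x\in R^u$ with $|s|<\tau$ has $\tau<\frac12$. By (6), such a point is interior to $R^u$, and its $u$-literals have absolute value at least $1$.

Since $G$ truncates $\Gamma$ to the interval $[0,\tau-|s|]$, the true $u$-literals may be replaced there by $+\infty$ and the false ones by $-\infty$. Call the resulting function $\Gamma_u$. Where $|s|\ge\tau$, we have $G=0$ whatever the value of $\Gamma$. Hence

$$G=\max\{0,\min\{\Gamma_u,\tau-|s|\}\}\quad\text{on }R^u.$$

In particular, $G$ and $H$ are positively homogeneous in $(s,\tau)$ on $R^u$.

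*Step 3: Only the points $\hat p_u$ can be local maximizers.* Let $x\in R^u$ and $x\ne\hat p_u$. If $H(x)<0$, moving toward $\hat p_u$ increases $H$. Otherwise $G(x)>0$, so $|s|<\tau$ and $x$ is interior to $R^u$.

Near $x$, every linear piece of $G$ has the form $\kappa\tau+\nu s$, with integers $\kappa,\nu$ and $1\le|\nu|\le2^{m-1}$. Keep $\tau$ fixed. If $G$ is affine in $s$ near $x$, then both one-sided slopes of $H$ have the sign of $\nu$, and $x$ is not a local maximizer. Otherwise two pieces with $\nu\ne\nu'$ agree at $x$. Since $G(x)>0$, this gives

$$G(x)=\tau\,\frac{\kappa\nu'-\kappa'\nu}{\nu'-\nu}\ \ge\ 2^{-m}\tau.$$

Then $H(x)\ge4\tau-2\tau>0$, and moving away from $\hat p_u$ increases $H$.

*Step 4: The points $\hat p_u$.* Near $\hat p_u$, the sets $R$ and $R^u$ coincide. Suppose that $\varphi(u,\cdot)$ is unsatisfiable. Then $\Gamma_u\le0$, because otherwise the signs of the $s_j$ would give a satisfying assignment. Thus $H=-|s|-\tau$ on $R^u$, and $\hat p_u$ is a local maximizer.

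Suppose instead that $\varphi(u,v)$ holds. For small $\tau>0$, solve backward from $s_{m+1}=0$ with the signs prescribed by $v$. This gives a point of $R^u$ with

$$2^{-m}\tau\le|s_j|\le(1-2^{-m})\tau\qquad(j\le m).$$

At this point $G\ge2^{-m}\tau$, so $H>0=H(\hat p_u)$. Letting $\tau\to0$ shows that $\hat p_u$ is not a local maximizer.

*Step 5: The bilevel problem.* Absolute values, maxima and minima can be expressed through $\max\{0,\cdot\}$. So $H(x)=L(x,\eta^*(x))$ for an affine function $L$ and a circuit $\eta^*$ as in Proposition 2, both of polynomial size.

Add the variables, constraints and objective of the linear program in Proposition 2 to the lower level of Example 1. Impose upper bounds on $\eta$ of polynomial size that are valid for $\eta^*$ on $X$. Add one more lower-level variable $q$, with

$$z=1\Rightarrow q=L(x,\eta),\qquad z=0\Rightarrow q=y_1+2y_2,$$

and with bounds wide enough to be redundant. Let $F=-q$.

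The lower-level problem separates into a problem in $(y,z)$ and a problem in $\eta$. Its solutions therefore have $\eta=\eta^*(x)$, and the regions are still $R$ and $-R$. The part $z=0$ has no local minimizer, by Example 1. The local minimizers with $z=1$ correspond to the local maximizers of $H$ on $R$. Steps 3 and 4, together with (F1), complete the proof. □

We can now compare the two search problems. Part (i) below is a standard binary search and is included for contrast.

**Corollary 2.** *Consider bounded linear MIBLPPs.*

*(i) A polynomial-time algorithm with a $\Sigma_2^p$ oracle finds a global minimizer or reports that none exists.*

*(ii) Unless the polynomial hierarchy collapses, no polynomial-time algorithm with a $\Sigma_2^p$ oracle finds a local minimizer of every instance that has one. This holds even for $n_1=2$ and without joint constraints.*

*For $n_3=1$, both statements hold with an NP oracle in place of the $\Sigma_2^p$ oracle.*

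**Proof.** (i) By Proposition 1 and (F2), the infimum of a feasible instance is a rational number of polynomial size. For the same reasons, the question whether some feasible point has $F\le\zeta$ has witnesses of polynomial size. This question is therefore in $\Sigma_2^p$, and in NP if $n_3=1$. Binary search followed by rational reconstruction gives the infimum. One more query decides whether it is attained, and a prefix search then gives a minimizer.

(ii) Suppose that such an algorithm exists. Run it for its polynomial time bound on an instance from Lemma 3 with $n_1=2$. By Lemma 1, one oracle query tests whether the output is a local minimizer. This gives $\Sigma_3^p\subseteq\mathrm P^{\Sigma_2^p}$, so the hierarchy collapses. For $n_3=1$, Lemma 4 gives $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$ in the same way. □

## 4. Conclusions

When lower-level integer variables make the feasible set non-closed, a local minimizer is not always available as a substitute for a global one. For feasible bounded linear problems without joint constraints, we have found exactly the dimensions in which its existence is guaranteed. For the bounded linear class in general, existence is $\Sigma_3^p$-complete, and it remains $\Sigma_2^p$-complete with two upper-level variables and one binary variable.

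The $\Sigma_3^p$-hardness proofs rely on exact ties between exponentially many lower-level solutions at a single point. We do not know how far the complexity drops when such ties are excluded.
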